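# Nonlinear Angle-Bounded Inclusions Are Polynomially Harder than Affine Ones for Deterministic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator is $\theta$-angle-bounded when its scaled relative graph lies in the sector $|\arg z|\le\theta$. Quan, Evens, Sepulchre and Patrinos used this property to solve a leaky transistor model by proximal point iterations with sufficiently large stepsizes. We ask what small stepsizes cost when only the angle bound is known. Fix $\theta\in(\pi/2,\pi)$ and consider $0\in A(x)+\alpha x$ on an infinite-dimensional Hilbert space, where $\alpha>0$, $A$ is $\theta$-angle-bounded with everywhere defined resolvents, and stepsizes are at most $1/(\alpha\kappa)$. For affine $A$, the distance to the solution can be halved with $O(\kappa^{p_\theta}\log\kappa)$ resolvent evaluations, where $p_\theta=\pi/(2\pi-2\theta)$. For nonlinear $A$, we prove that every deterministic method needs $\Omega(\kappa^p)$ evaluations in the worst case, for some $p>p_\theta$ that we do not compute. At the transistor angle $3\pi/4$, the cost is therefore superquadratic. The hard instances are chains of ideal diodes with friction acting at all scales.

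## 1. Introduction

The scaled relative graph (SRG) [2] represents a nonlinear operator by a region of the complex plane, much as the spectrum represents a normal matrix. Building on the singular angle [3], Quan, Evens, Sepulchre and Patrinos [1] studied the class $\mathcal B_\theta$ of operators whose SRG lies in a sector of half-angle $\theta$. They proved that the Ebers–Moll transistor belongs to $\mathcal B_{3\pi/4}$ under standard assumptions. Using [4], they then showed that proximal point iterations solve the transistor with leakage resistance $r$ when the stepsize exceeds $r(\sqrt2-1)$. Their argument uses a single disk outside the sector, which raises the question of what the whole sector can offer below this threshold.

Linear theory suggests an answer. Conformal maps determine optimal rates for linear problems with a prescribed spectral region [6, 7]. For normal matrices with spectrum in the sector and condition number $\kappa$, Chen, Epperly, Mahoney, Meyer and Urschel [8] showed that the matrix–vector complexity at fixed accuracy has order $\kappa^{p_\theta}$, where
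$$p_\theta=\frac{\pi}{2(\pi-\theta)}.$$
Vasin and Gasnikov [9] obtained a lower bound with the same exponent, at acute angles, for inexact gradient methods. These are the closest lower bounds known to us, and both use affine instances. For contractions, whose SRG region is a disk, affine instances are indeed the worst case [5].

For obtuse sectors, however, linear theory predicts the wrong exponent. This paper contains three results.

1. For each $\theta\in(\pi/2,\pi)$, we construct nonlinear operators in $\mathcal B_\theta$ that hide their solutions as well as a linear operator with a strictly larger angle (Proposition 4.1 and Section 5.1).
2. We deduce that deterministic resolvent methods in infinite dimension have a complexity exponent strictly above $p_\theta$ (Theorem 5.3). All affine members of the class, normal or not, can be solved with exponent $p_\theta$, up to a logarithm (Proposition 2.3).
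3. We obtain a corresponding lower bound for forward evaluations of Lipschitz angle-bounded maps (Corollary 5.4).

The final step uses the resisting oracles of [11] and the zero-chain idea of [12]. Nonlinear chains have also been used recently for saddle-point problems [10]. The difficulty here is to gain a power of $\kappa$ without enlarging the angle.

### 1.1. Notation

Throughout, $\mathcal H$ is a real infinite-dimensional Hilbert space and $J_{\gamma A}=(\mathrm{id}+\gamma A)^{-1}$. The angle $\angle(x,u)$ is zero if either vector vanishes. We fix $\theta\in(\pi/2,\pi)$ and set
$$a_0=\frac\theta\pi-\frac12,\qquad \sigma=\frac12-a_0,\qquad\text{so that}\qquad 1-2a_0=\frac1{p_\theta}.$$
Positive constants $c,C$ depend only on $\theta$ and may change between occurrences. A parameter is *small* if it is below a threshold depending only on $\theta$.

## 2. Resolvents of angle-bounded operators

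We begin with the operator class of [1].

**Definition 2.1.** An operator $A:\mathcal H\rightrightarrows\mathcal H$ belongs to $\mathcal B_\theta$ if $\angle(x-x',u-u')\le\theta$ for all $(x,u),(x',u')$ in its graph.

Computing the distance from $-u$ to the ray through $x$ gives
$$\angle(x,u)\le\theta\iff\|x+\gamma u\|\ge\gamma\sin\theta\,\|u\|\quad\text{for all }\gamma>0.\tag{1}$$
By symmetry, $\|x+\gamma u\|\ge\sin\theta\,\|x\|$ then holds too. Resolvents of operators in $\mathcal B_\theta$ are thus single-valued and $1/\sin\theta$-Lipschitz on their domains.

**Definition 2.2.** Fix $\alpha,\bar\gamma>0$ and let $\kappa=1/(\alpha\bar\gamma)$. An *instance* is an operator $T=A+\alpha\,\mathrm{id}$, where $A\in\mathcal B_\theta$ and every $J_{\gamma A}$, $\gamma>0$, has full domain. It has the unique zero $x^\star=J_{A/\alpha}(0)$.

A *method* receives $x^0$, evaluates $J_{\gamma T}$ at adaptively chosen points with adaptively chosen $\gamma\in(0,\bar\gamma]$, and returns $\bar x$. We write $N_\theta(\kappa)$ for the least number of evaluations with which a deterministic method guarantees $\|\bar x-x^\star\|\le\frac12\|x^0-x^\star\|$ for all instances and all $x^0$.

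No linear-span restriction is imposed. By scaling, $N_\theta$ depends only on $\kappa$, and it is nondecreasing. The affine benchmark follows from classical conformal acceleration [13].

**Proposition 2.3.** *For $\kappa\ge2$, instances with an affine graph require at most $C\kappa^{p_\theta}\log\kappa$ evaluations.*

*Proof.* Take $x^0=0$ and write $T=(A+\alpha)(\,\cdot-x^\star)$ with $A$ a linear relation. We have $\|(A+t)^{-1}\|\le1/(t\sin\theta)$ for $t>0$. After complexification, Neumann series extend this inverse analytically to $\Sigma=\{|\arg\xi|<\pi-\theta\}$, with norm at most $1/\operatorname{dist}(\xi,\partial\Sigma)$. Put
$$g(\xi)=x^\star-(\xi-\alpha)(A+\xi)^{-1}x^\star ,$$
so that $g(\alpha)=x^\star$. Let $x^{k+1}=J_{\bar\gamma T}(x^k)$ and $\xi_0=\alpha(1+\kappa)$. Near $\xi_0$,
$$g(\xi)=(1-s)\sum_{k\ge0}s^kx^{k+1},\qquad s=\bar\gamma(\xi_0-\xi).$$

The substitution $\xi=\xi_0\big(\frac{1-z}{1+z}\big)^{1/p_\theta}$ maps the unit disk onto $\Sigma$. The first $n$ Taylor coefficients of $g$ in $z$ are known linear combinations of $x^1,\dots,x^n$. The point $\alpha$ corresponds to $z=1-d$ with $(1+\kappa)^{-p_\theta}\le d<1$. On $|z|=1-d/2$ we have $\|g\|\le Cd^{-C}\|x^\star\|$. By Cauchy's estimate, truncation after $n$ terms gives error at most $Cd^{-C}e^{-nd/2}\|x^\star\|$. ∎

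To construct nonlinear instances, it will suffice to check the angle locally.

**Proposition 2.4.** *Let $B:\mathcal H\to\mathcal H$ be Lipschitz. Suppose that every $u$ has a neighborhood on which $\angle(B(u')-B(u),u'-u)\le\theta$. Then $B^{-1}\in\mathcal B_\theta$, and all its resolvents have full domain.*

*Proof.* For large $\gamma$, the map $B+\gamma\,\mathrm{id}$ is a homeomorphism of $\mathcal H$. Whenever it is one, (1) bounds the pointwise Lipschitz constant of its inverse by $1/(\gamma\sin\theta)$. Following line segments, this is also a global Lipschitz bound. By the contraction principle, $B+\gamma'\mathrm{id}$ is then a homeomorphism for $|\gamma'-\gamma|<\gamma\sin\theta$.

Repeating this reaches every $\gamma>0$. Surjectivity gives the full domains, and the global Lipschitz bounds give the angle bound by (1). ∎

## 3. Elements of the hard instance

The instance acts on $\ell^2(\mathbb Z)$. To compare scales, we state the estimates on a grid $h\mathbb Z$ with inner product $\langle f,g\rangle=h\sum_t f(t)g(t)$. Intervals consist of grid points, and *dyadic lengths* are the numbers $2^jh$, $j\ge0$. Let
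$$Sf(t)=f(t-h),\qquad D=\frac{1-S}h,\qquad E=\frac{1-S^*}h,\qquad \Delta_\tau f=f(\cdot+\tau)-f .$$
For $|\omega|\le\pi/h$, the Fourier symbols of $D$ and $E$ are $\lambda e^{i\phi}$ and $\lambda e^{-i\phi}$, where
$$\lambda=\tfrac2h|\sin(h\omega/2)|,\qquad \phi=\tfrac12\operatorname{sgn}(\omega)(\pi-h|\omega|).$$
We identify convolutions with their symbols and use principal powers. We normalize frequency integrals by $\|f\|^2=\int|\hat f|^2$ and put $\|f\|_s^2=\int\lambda^{2s}|\hat f|^2$.

In this section $a\in[a_0/2,a_0]$, and $H^{-a}=E^a\ell^2$ carries the norm $\|\cdot\|_{-a}$. For $\tau\in h\mathbb N$, define
$$V_\tau f(t)=\max_{t-\tau\le t_1<t_2\le t+\tau}\Big|h\sum_{t_1<t'\le t_2}f(t')\Big|.$$

**Proposition 3.1.** *For $0\le s\le(1-\sigma)/2$, we have $\|V_\tau f\|\le C\tau^{1-s}\|f\|_{-s}$.*

*Proof.* Each summation interval splits into blocks $(t+id,t+(i+1)d]$, with at most two of each dyadic length $d\le\tau$. A block sum has a symbol of modulus at most $\min(d,2/\lambda)\le2d^{1-s}\lambda^{-s}$. There are at most $2\tau/d$ possible blocks of length $d$. Bounding their maximum by the root of the sum of squares gives the factor $C\sum_d(\tau/d)^{1/2}d^{1-s}\le C\tau^{1-s}$. ∎

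### 3.1. Multiscale friction

The first element acts as a damper on oscillating increments, yet is nonnegative to the right of the support of its input. For an integer $W\ge4$, let
$$K_mv(t)=\frac hm\Big(\sum_{t-m<s\le t}v(s)-\sum_{t<s\le t+m}v(s)\Big),\qquad G_m(v)(t)=\max_{t\le s\le t+Wm}|K_mv(s)|.$$
With sums over dyadic $m$, define
$$F=K+R,\qquad K=\sum_mK_m,\qquad R(v)=2\sum_mK_{Wm}G_m(v).$$
The map $F$ is positively homogeneous and, as a map on sequences, independent of $h$. Let $\Pi$ be the spectral projection onto $\lambda\notin[1/2,2]$.

**Proposition 3.2.** *There is a choice of $W$, depending only on $\theta$, for which the following hold.*

(i) *$F$ is $C$-Lipschitz on $H^{-a}$. The symbol of $K$ is $k(\omega)e^{-i\phi}$ with $1\le k\le C$.*

(ii) *If $v=v'-v''$ and $\|q\|_a=\|v\|_{-a}=1$, then*
$$|\langle q,R(v')-R(v'')\rangle|\le\tfrac14+C(\|\Pi q\|_a+\|\Pi v\|_{-a}).$$

(iii) *If $v$ vanishes on $(t,\infty)$, then $F(v)\ge0$ there, and $F(v)(t+h)\ge|v(t)|$.*

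*Proof.* The symbol of $K_m$ is $4\sin^2(m\omega/2)e^{-i\phi}/(m\lambda)$. Its modulus is at most $\min(m\lambda,4/(m\lambda))$. It is at least $1$ for a dyadic $m$ with $m|\omega|\in[\pi/2,\pi]$. This proves the claim on $K$.

Cover the window defining $G_m$ by $W$ intervals of length $m$. Proposition 3.1 with $s=(1-\sigma)/2>a_0$ gives
$$\|G_m(v)\|\le\sqrt W\big(\|K_mv\|+\|V_mDK_mv\|\big)\le C\sqrt W\,\big\|\min\big(m\lambda,(m\lambda)^{-s}\big)\hat v\big\|.$$
Since $|G_m(v')-G_m(v'')|\le G_m(v)$, the pairing in (ii) is bounded by
$$\mathcal R(q,v)=2\sum_m\|K_{Wm}q\|\,\|G_m(v)\|.$$
Cauchy–Schwarz with weights $m^{-a}$ and $m^a$, followed by Plancherel, gives $\mathcal R(q,v)\le C_W\|q\|_a\|v\|_{-a}$. By duality, the series for $R$ converges in $H^{-a}$ and is Lipschitz. This proves (i).

For unit $q,v$ as in (ii), their parts with $\lambda\in[1/2,2]$ contribute at most
$$C\sqrt W\sum_m\min\big(Wm,(Wm)^{-1}\big)\min(m,1)\le CW^{-1/2}\log W .$$
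Fix $W$ so that this is at most $1/4$. Since $\mathcal R$ is subadditive in each argument, (ii) follows.

For (iii), take $h=1$, $j>t$ and $g=G_m(v)$. Since $K_mv$ vanishes on $[t+m,\infty)$, we have $g\ge g(j)$ on $[j-(W-1)m,j]$. We also have $g\le g(j)$ on $(j,\infty)$ and $g=0$ on $[j+m,\infty)$. Hence
$$2K_{Wm}g(j)\ge2\,\frac{W-2}W\,g(j)\ge|K_mv(j)|,$$
so each scale contributes a nonnegative amount to $F(v)(j)$. For $m=1$, we have $g\ge|v(t)|$ on $[t-W,t]$, while $g$ and $K_1v$ vanish beyond $t$. This scale contributes at least $2\frac{W-1}W|v(t)|$ at $t+1$. ∎

### 3.2. Diode chain

For small $\zeta>0$, the second element uses the shifted fractional difference
$$M=DE^{-\zeta}=-SE^{1-\zeta}.$$
Placing ideal diodes on a finite nonempty set $\Omega$ gives the complementarity problem
$$q=0\ \text{ off }\Omega,\qquad q\ge0,\quad Mq-w\ge0,\quad q\,(Mq-w)=0\ \text{ on }\Omega.\tag{2}$$

**Proposition 3.3.** *Problem (2) has a unique solution $q=L_\Omega(w)$, and $L_\Omega$ is Lipschitz. For each $w'$ and all $w''$ close enough to it, the increments $q=L_\Omega(w')-L_\Omega(w'')$ and $w=w'-w''$ satisfy*
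$$q=0\ \text{ off }I,\qquad Mq=w\ \text{ on }I\tag{3}$$
*for some $I\subseteq\Omega$.*

*Proof.* By the binomial series, $M$ is positive on and above the diagonal, negative on the subdiagonal, and zero below it. Every term in the permutation expansion of a principal minor is therefore nonnegative, and the diagonal term is positive. A linear complementarity problem whose matrix has positive principal minors has exactly one solution for every right-hand side [14, Thm. 3.3.7].

For each $I\subseteq\Omega$, the inputs whose solution satisfies (3) form a closed convex cone, on which $L_\Omega$ is linear. These finitely many cones cover the space, so $L_\Omega$ is Lipschitz. For $w''$ close to $w'$, every such cone containing $w''$ also contains $w'$. ∎

We need estimates that are uniform over all diode patterns $I$. Call $(q,w)$ *admissible* if $h\le1$, (3) holds for a finite $I$, and
$$\|q\|_a=1,\qquad\|w\|_{-a}\le2,\qquad\langle q,w\rangle\le0 .$$

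**Proposition 3.4.** (i) *For small $\zeta$, every admissible pair satisfies*
$$\int_{\Lambda\le\lambda\le2\Lambda}\lambda|\hat q|^2\le C\big(\Lambda^{-\sigma}+\zeta\Lambda^{\sigma/4}\big)\qquad(\Lambda\ge1).$$

*Along any sequence of admissible pairs with $\zeta\to0$ and $h\to0$, the following also hold.*

(ii) *For each fixed $\Lambda\ge1$,*
$$\frac{\langle q,w\rangle}\zeta\ge-\frac\pi2\int_{\lambda\le\Lambda}\lambda^{1-\zeta}|\hat q|^2-C\Lambda^{-\sigma}-o(1).$$

(iii) *If $w=w_1+w_2$, and $\tau\in h\mathbb N$, $\|w_1\|$ and $\|w_2\|_{-a}$ stay bounded, then*
$$\|\Delta_\tau q\|\le\tau\|w_1\|+C\tau^{1-a}\|w_2\|_{-a}+o(1).$$

*Proof.* Put $\Gamma(\rho)=\rho^\sigma+\zeta\rho^{-\sigma/4}$. Let $C_*\ge1$ be the least number such that the integral in (i) is at most $C_*\Gamma(1/\Lambda)$ for all $\Lambda\ge1$. It is finite because $\lambda\le2/h$. For $\rho\in h\mathbb N$ with $\rho\le1$, set
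$$Y=C_*\Gamma(\rho),\qquad \delta=\rho^{3\sigma/4}+\zeta Y^{1/2}.$$
Since $Y\ge\rho^\sigma$, we have $\delta^2\le2\rho^\sigma Y^{1/2}+2\zeta^2Y\le4Y$. Summing over dyadic frequency bands, and using $\|q\|_a=1$ for $\lambda\le1$, gives
$$\int\min(1,\rho\lambda)^{2-a}|\hat q|^2\le C\rho Y.\tag{4}$$

*Step 1: smoothing at scale $\rho$.* Let $P=1+(\rho-h)E$ and $y=P^{-\zeta}q$. Since $\operatorname{Re}P\ge1$,
$$|\hat y|\le|\hat q|\le(1+\rho\lambda)^\zeta|\hat y|,\qquad|\hat q-\hat y|\le2\min(1,\rho\lambda)|\hat q|.$$
With $\chi=P/(\rho E)$ and $\Xi=D(\chi^\zeta-1)$, we have $Mq=\rho^\zeta(Dy+\Xi y)$. Thus
$$Dy=f\ \text{ on }I,\qquad f:=\rho^{-\zeta}w-\Xi y .$$

The symbol $\chi$ satisfies $\operatorname{Re}\chi\ge0$, $|\chi|\ge1/3$ and $|\chi-1|=1/(\rho\lambda)$. The inequality $|\chi^\zeta-1|\le\zeta|\log\chi|\max(1,|\chi|^\zeta)$ and (4) therefore give
$$|\Xi|\le C\zeta\rho^{-1}\min(1,\rho\lambda)^{1-a/2},\qquad\|\Xi y\|\le C\zeta\rho^{-1/2}Y^{1/2}.\tag{5}$$

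If $\rho\lambda\le1/4$, then $|\chi|\ge3$, so $\operatorname{Re}\chi^\zeta\ge1$ for small $\zeta$. As $\operatorname{Re}D\ge0$, this yields $\operatorname{Re}\Xi\ge-\frac\pi2\zeta\lambda|\chi|^\zeta$. Moreover, $\rho^\zeta|\chi|^\zeta|\hat y|^2\le\lambda^{-\zeta}|\hat q|^2$. Using (4) and (5) at the remaining frequencies, we obtain
$$\rho^\zeta\langle y,\Xi y\rangle\ge-\frac\pi2\zeta\int_{\lambda\le1/\rho}\lambda^{1-\zeta}|\hat q|^2-C\rho^\zeta\zeta Y.\tag{6}$$
Finally, Proposition 3.1 and (5) give
$$\|V_\tau f\|\le C\rho^{1/2}\delta\,\max\big((\tau/\rho)^{1/2+\sigma},\tau/\rho\big).\tag{7}$$

*Step 2: a maximum principle.* Let $Z$ be the complement of $I$ and $Z'=Z+[0,\rho-h]$. Define
$$e(t)=\max\{|y(s)|:s\in Z',\ |s-t|\le\rho\},$$
with value zero if the set is empty. We claim that
$$\|e\|\le C\rho^{1/2}\delta.\tag{8}$$

If $\rho=h$, then $y=q$ and $e=0$. Otherwise put $n=\rho/h$ and $\nu=1-1/n$, so that $P=n(1-\nu S^*)$. Write $(1-s)^\zeta=1-\sum_{j\ge1}c_js^j$, where $0<c_j\le\zeta j^{-1-\zeta}$. For $z\in Z$, the equation $q(z)=0$ reads
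$$y(z)=\sum_jc_j\nu^jy(z+jh).$$
If $z'$ is the last point of $Z$ in $[z,z+jh]$, then $|y(z+jh)|\le|y(z')|+V_{jh}f(z)$. Consequently, the finite quantity $y^*(t)=\sup\{\nu^{i/2}|y(t+ih)|:i\ge0,\ t+ih\in Z\}$ satisfies
$$y^*(t)\le y^*(t)\sum_jc_j\nu^{j/2}+\sum_jc_j\nu^j\sup_{i\ge0}\nu^{i/2}V_{jh}f(t+ih).$$

Here $1-\sum_jc_j\nu^{j/2}=(1-\sqrt\nu)^\zeta\ge(2n)^{-\zeta}$. Grouping the indices $i$ into blocks of length $j$ bounds the norm of the last supremum by $C(1+n/j)^{1/2}\|V_{2jh}f\|$. By (7),
$$\|y^*\|\le C\rho^{1/2}\delta\sum_j\frac\zeta j\Big(\frac nj\Big)^\zeta e^{-j/n}\max\big((j/n)^\sigma,j/n\big)\le C\rho^{1/2}\delta .$$
Since $e(t)\le8y^*(t-2\rho)+V_{2\rho}f(t)$, claim (8) follows.

*Step 3: a test function.* Let $\varphi$ equal $0$ on $Z'$ and $y$ elsewhere. It is supported in $I$, and $\|y-\varphi\|\le\|e\|$. The complement of $Z'$ consists of finitely many maximal intervals $(s_i,t_i]$. The $s_i$ are $\rho$-separated, as are the $t_i$. Put $\mathcal E=\sum_iy(t_i)^2$. Then $\sum_iy(s_i)^2\le\|e\|^2/\rho$, and telescoping gives
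$$\langle\varphi,Dy\rangle\ge\tfrac12\mathcal E-\tfrac12\|e\|^2/\rho.$$

We next estimate $q-\varphi$. By (4) and (8), $\|q-\varphi\|^2\le C\rho Y$. Let $\tau\le\rho$. The points $t$ for which exactly one of $t,t+\tau$ lies in $Z'$ occupy length at most $C\tau$ in any window of length $\rho$. Hence
$$\|\Delta_\tau(y-\varphi)\|^2\le\|\Delta_\tau y\|^2+C(\tau/\rho)\|e\|^2.$$
Applying (4) at scale $\tau$ gives $\|\Delta_\tau(q-\varphi)\|^2\le C\tau(C_*\Gamma(\tau)+Y)$. Plancherel gives $\|g\|_a^2\le C\sum_{\tau\text{ dyadic}}\tau^{-2a}\|\Delta_\tau g\|^2$ for every $g$. Splitting this sum at $\rho$, we find
$$\|q-\varphi\|_a\le C\rho^\sigma Y^{1/2}.$$

Insert these bounds, (5) and (6) into the identity
$$\langle q,w\rangle=\langle q-\varphi,w\rangle+\rho^\zeta\big(\langle\varphi,Dy\rangle+\langle y,\Xi y\rangle-\langle y-\varphi,\Xi y\rangle\big).$$
The result is
$$\tfrac12\rho^\zeta\mathcal E\le\langle q,w\rangle+\frac\pi2\zeta\int_{\lambda\le1/\rho}\lambda^{1-\zeta}|\hat q|^2+C\rho^\zeta\zeta Y+C\rho^\sigma Y^{1/2}.\tag{9}$$
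The last term is absent if $\rho=h$, because then $\varphi=y=q$ and $e=0$.

For $\zeta\le\sigma/8$, the integral in (9) is at most $C(C_*+\rho^\zeta Y)$. Both $\zeta\rho^{-\zeta}C_*$ and $\rho^{\sigma-\zeta}Y^{1/2}$ are at most $\rho^{\sigma/8}Y$. Since $\langle q,w\rangle\le0$, it follows that
$$\mathcal E+\delta^2\le C(\zeta+\rho^{\sigma/8})Y.\tag{10}$$

We also have, for every decomposition $f=f_1+f_2$ and every $\tau\in h\mathbb N$,
$$\|\Delta_\tau\varphi\|\le\tau\|f_1\|+2\|V_\tau f_2\|+C\tau^{1/2}(\mathcal E^{1/2}+\delta).\tag{11}$$
Indeed, $\Delta_\tau\varphi(t)$ consists of sums of $hf$ over at most two disjoint subintervals of $(t,t+\tau]$, together with at most one term $-y(t_i)$ and one term $y(s_j)$. Each endpoint is used by a set of points $t$ of length at most $\tau$.

*Step 4: choice of scale.* For $2\le\Lambda\le2/h$, take $\rho=h\lceil1/(2h\Lambda)\rceil$. Then $\rho\Lambda\in[1/2,2]$, and $|e^{i\rho\omega}-1|\ge c$ on the band $\Lambda\le\lambda\le2\Lambda$. By (7), (8), (10) and (11) with $f_1=0$,
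$$\int_{\Lambda\le\lambda\le2\Lambda}\lambda|\hat q|^2\le\frac C\rho\|\Delta_\rho y\|^2\le C(\zeta+\rho^{\sigma/8})C_*\Gamma(1/\Lambda).$$
For small $\zeta$ and $\Lambda\ge\Lambda_0(\theta)$, this is at most $\frac12C_*\Gamma(1/\Lambda)$. For $1\le\Lambda\le\Lambda_0$, the normalization bounds the integral by $2\Lambda_0^2\Gamma(1/\Lambda)$. Thus $C_*\le\max(C_*/2,2\Lambda_0^2)$, which proves (i).

For (ii), take $\rho=h\lceil\zeta^{2/\sigma}/h\rceil$ in (9). Then $Y\to0$. The last term is $o(\zeta)$, since either $\rho=h$ or $\rho\le2\zeta^{2/\sigma}$. By (i), the part of the integral above $\Lambda$ is at most $C(\Lambda^{-\sigma}+\sqrt\zeta)$.

For (iii), take $\rho=h\lceil\sqrt\zeta/h\rceil$. Then $\rho^\zeta\to1$, while $\mathcal E$, $\delta$, $\|\Xi y\|$ and $\|q-\varphi\|$ tend to zero. Apply (11) and Proposition 3.1 with $f_1=\rho^{-\zeta}w_1-\Xi y$ and $f_2=\rho^{-\zeta}w_2$. ∎

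## 4. Angle-boundedness of the damped chain

We now connect the two elements on $\ell^2(\mathbb Z)$. For small $b,\zeta>0$, set
$$\epsilon=b\zeta,\qquad a=a_0-\frac{(\pi-b)\zeta}{2\pi},\qquad\beta=1-2a-\zeta=\frac1{p_\theta}-\frac\epsilon\pi,\tag{12}$$
and define
$$B_\Omega(u)=E^aL_\Omega\big(E^au-\epsilon F(E^au)\big),\qquad A_\Omega=B_\Omega^{-1}.$$

Without diodes and friction, this operator would be $-SE^\beta$, whose angle is $\theta+\epsilon/2$. The next proof shows that increments close to this angle are concentrated near a single frequency. On such increments, friction removes the excess.

**Proposition 4.1.** *There is $b>0$ such that, for all small $\zeta$ and all finite nonempty $\Omega$, the operator $A_\Omega$ belongs to $\mathcal B_\theta$ and all its resolvents have full domain.*

*Proof.* We verify the hypothesis of Proposition 2.4. If it fails along a sequence $\zeta\to0$, Proposition 3.3 supplies increments
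$$v=v'-v'',\qquad w=v-\epsilon\big(F(v')-F(v'')\big),\qquad x=E^aq,\qquad u=E^{-a}v$$
satisfying (3) and $\angle(x,u)>\theta$.

Move these sequences to $h\mathbb Z$, multiply $q$ by $s>0$, and multiply $v',v''$ by $sh^{\zeta-1}$. This preserves (3) and the angle. It multiplies $\|v\|_{-a}/\|q\|_a$ by $h^{-\beta}$, so we can arrange that $\|q\|_a=\|v\|_{-a}=1$.

*Step 1: the limiting spectrum.* Consider the unit vectors $X=\lambda^a\hat q$ and $U=\lambda^{-a}\hat v$. We have $\hat x=e^{-ia\phi}X$ and $\hat u=e^{ia\phi}U$, and each of these multipliers turns a vector by at most $\pi a/2$. Hence $\angle(X,U)>\theta-\pi a$, that is,
$$\langle q,v\rangle<-\sin\frac{(\pi-b)\zeta}2.\tag{13}$$
For small $b$ and $\zeta$, Proposition 3.2(i) gives $\|w\|_{-a}\le2$ and $\langle q,w\rangle\le-\zeta$. On the other hand,
$$\langle q,w\rangle=\langle q,Mq\rangle=\int\lambda^\beta\cos\big((1+\zeta)\phi\big)|X|^2\ge-\frac\pi2\zeta\Big(\frac{\pi\zeta}h\Big)^\beta,$$
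because the cosine is negative only when $h|\omega|<\pi\zeta$. Thus $h\le C\zeta$, and Proposition 3.4 applies.

By Proposition 3.4(i), the distributions of $\lambda$ under $|X|^2$ are tight. Pass to a subsequence converging weakly to a probability measure $\mu$ on $[0,\infty)$. Parts (i) and (ii) of that proposition give
$$\liminf\frac{\langle q,w\rangle}\zeta\ge-\frac\pi2\int\lambda^{1-2a_0}d\mu>-\infty.\tag{14}$$
In particular, $\langle X,U\rangle\to0$. Tightness and $h\to0$ then imply
$$\langle x,u\rangle=\sin(\pi a_0)\,\langle X,i\operatorname{sgn}(\omega)U\rangle+o(1).$$
The left side is less than $\cos\theta=-\sin(\pi a_0)$. Near-equality in Cauchy–Schwarz forces $\|U-i\operatorname{sgn}(\omega)X\|\to0$, and hence
$$\|U-e^{i\phi}X\|\to0.\tag{15}$$

*Step 2: the effect of friction.* Let $\eta=\mu\{\lambda\notin(1/2,2)\}$. By (15) and Proposition 3.2(i), $\langle q,Kv\rangle\ge1-o(1)$. Proposition 3.2(ii) now yields
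$$\liminf\,\langle q,F(v')-F(v'')\rangle\ge\tfrac34-C_1\sqrt\eta,$$
with $C_1$ depending only on $\theta$. Combining this with (13) and (14) gives
$$\frac\pi2\int(1-\lambda^{1-2a_0})\,d\mu+\frac b4\le bC_1\sqrt\eta.\tag{16}$$

*Step 3: a moment inequality.* Apply Proposition 3.4(iii), with $w_1$ the part of $w$ at frequencies $\lambda\le\Lambda$. By (15) and $\|w-v\|_{-a}\to0$, the limit is
$$\Big(\int\frac{4\sin^2(\tau\lambda/2)}{\lambda^{2a_0}}d\mu\Big)^{1/2}\le\tau\Big(\int_{\lambda\le\Lambda}\lambda^{2a_0}d\mu\Big)^{1/2}+C\tau^{1-a_0}\mu\{\lambda>\Lambda\}^{1/2}.\tag{17}$$
This holds for all $\tau>0$ when $\Lambda$ is not an atom of $\mu$, and hence for all $\Lambda>0$ by right continuity.

Put $g(\Lambda)=\int\min(\lambda,\Lambda)^{2a_0}d\mu$. Taking $\tau=1/\Lambda$ gives
$$\mu([\Lambda,2\Lambda])\le C\Lambda^{2a_0-2}g(\Lambda).$$
Suppose $g(\Lambda)=O(\Lambda^s)$ with $0\le s\le2a_0$. Dyadic summation improves this to
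$$g(\Lambda)=O(1+\Lambda^{s-4\sigma}\log\Lambda)=O(\Lambda^{\max(s-\sigma,0)}).$$
Starting from $s=2a_0$, finitely many repetitions show that $g$ is bounded.

In (17), let $\Lambda\to\infty$, divide by $\tau$, and let $\tau\to0$. Fatou's lemma gives
$$\int\lambda^{2-2a_0}d\mu\le\int\lambda^{2a_0}d\mu<\infty.$$
Now use the identity
$$2(1-\lambda^{1-2a_0})=(\lambda^{2a_0}-\lambda^{2-2a_0})+(1-\lambda^{1-2a_0})(2-\lambda^{2a_0}-\lambda).$$
The last product is nonnegative, and it is bounded away from zero outside $(1/2,2)$. Therefore (16) implies
$$c_1\eta+\frac b4\le bC_1\sqrt\eta,$$
where $c_1>0$ depends only on $\theta$. This is impossible if $b<c_1/C_1^2$. ∎

## 5. Lower bounds for deterministic methods

Fix $b$ as in Proposition 4.1, and let $\zeta$ be small. Write $\mathcal H_t$ for the sequences in $\ell^2(\mathbb Z)$ that vanish on $(t,\infty)$.

### 5.1. Propagation along the chain

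The damper $K$ has infinite range. The diodes nevertheless ensure that each resolvent evaluation reveals at most one new coordinate.

**Proposition 5.1.** *Let $\Omega=\{-N,\dots,N\}$, $t\ge0$ and $0<\gamma\le\epsilon$. Then $J_{\gamma A_\Omega}(\mathcal H_t)\subseteq\mathcal H_{t+1}$.*

*Proof.* Let $z\in\mathcal H_t$ and $\Omega'=\Omega\cap(-\infty,t+1]$. By Proposition 4.1, there is $u$ with $B_{\Omega'}(u)+\gamma u=z$. Put
$$v=E^au,\qquad w=v-\epsilon F(v),\qquad q=L_{\Omega'}(w),\qquad x=E^aq.$$
The matrix $E^a$ is upper triangular with unit diagonal. Hence $q,x,u,v\in\mathcal H_{t+1}$ and $q(t+1)=-\gamma v(t+1)$. For $j\ge t+2$, Proposition 3.2(iii) gives
$$(Mq-w)(j)=-q(j-1)+\epsilon F(v)(j)\ge0.$$
Thus $q$ also solves (2) on $\Omega$, and $x=J_{\gamma A_\Omega}(z)$. ∎

Resolvents with large stepsizes, by contrast, reach far along the chain.

**Proposition 5.2.** *For small $\zeta$ and every integer $n\ge2$, there are $\Omega=\{-N,\dots,N\}$, $z\in\mathcal H_0$ and $0<\gamma_n\le n^\beta$ such that $x^\star=J_{\gamma_nA_\Omega}(z)$ satisfies*
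$$\operatorname{dist}(x^\star,\mathcal H_n)>c_0\|x^\star\|,$$
*where $c_0\in(0,1)$ depends only on $\theta$.*

*Proof.* Let $\nu=1-1/n$, $\gamma_n=\nu n^\beta$ and $d=n^{1/2-a}$. Define
$$q(j)=\nu^{|j|},\qquad x=E^aq,\qquad u^0=-SE^{1-\zeta-a}q.$$
For $j\ge0$ and $0<s<1$, we have $E^sq(j)=n^{-s}\nu^j$. Therefore $x+\gamma_nu^0\in\mathcal H_0$ and $\operatorname{dist}(x,\mathcal H_n)\ge cd$. Also,
$$\|E^sq\|\le\|q\|^{1-s}\|Eq\|^s\le Cn^{1/2-s},$$
so $\|x\|$ and $\gamma_n\|u^0\|$ are at most $Cd$.

Truncate $q$ to $\Omega$, obtaining $q_N$ and corresponding $x_N,u_N^0$. These converge to $q,x,u^0$ as $N\to\infty$. By the contraction principle, the equation
$$u-\epsilon E^{-a}F(E^au)=u_N^0$$
has a solution with $\|u-u^0_N\|\le C\epsilon\|u_N^0\|$. Since $E^au_N^0=Mq_N$ and $q_N\ge0$, we get $B_\Omega(u)=x_N$.

For large $N$, the point $x_N+\gamma_nu$ is within $C\epsilon d$ of $z:=x+\gamma_nu^0$. Its image under $J_{\gamma_nA_\Omega}$ is $x_N$. The Lipschitz bound on the resolvent gives $\|x^\star-x\|\le C\epsilon d$, and the claim follows for small $\zeta$. ∎

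### 5.2. Complexity bounds

We now fix one $\zeta>0$ for which all the preceding propositions hold.

**Theorem 5.3.** *For every $\theta\in(\pi/2,\pi)$, there are $c>0$ and $p>\frac\pi{2(\pi-\theta)}$ such that the deterministic complexity of Definition 2.2 satisfies*
$$N_\theta(\kappa)\ge c\,\kappa^p\qquad\text{for all }\kappa\ge1.$$

*Proof.* Given $n\ge2$, take $A=A_\Omega$, $z$, $\gamma_n$ and $x^\star$ from Proposition 5.2. Set $\alpha=1/\gamma_n$, $\bar\gamma=\epsilon$ and $x^0=0$, so that $\kappa\le n^\beta/\epsilon$. For a linear isometry $Q:\ell^2(\mathbb Z)\to\mathcal H$, let
$$T=QAQ^*+\alpha(\mathrm{id}-Qz).$$
Adding a component orthogonal to the range of $Q$ to an input increment preserves an obtuse angle bound. Thus $T$ is an instance, with zero $Qx^\star$ and resolvents
$$J_{\gamma T}(y)=y'+Q(J_{\gamma'A}-\mathrm{id})Q^*y',\qquad y'=\frac{y+\gamma\alpha Qz}{1+\gamma\alpha},\quad\gamma'=\frac\gamma{1+\gamma\alpha}.$$

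Given a deterministic method with $n$ evaluations, we choose the orthonormal columns $f_j$ of $Q$ as it runs. Fix those with $j\le0$ in advance, leaving an infinite-dimensional orthogonal complement. After the $k$th query, choose $f_k$ orthogonal to the first $k$ queries. For that query, $Q^*y'\in\mathcal H_{k-1}$ whatever the later choices are. By Proposition 5.1, the answer depends only on the columns already chosen.

Finally, choose the $f_j$ with $j>n$ orthogonal to all queries and to the output $\bar x$. Then
$$\|\bar x-Qx^\star\|\ge\operatorname{dist}(x^\star,\mathcal H_n)>c_0\|x^0-Qx^\star\|.\tag{18}$$
Running a halving method $\lceil\log_2(1/c_0)\rceil$ times in succession achieves relative error at most $c_0$. By (18) and monotonicity, $N_\theta(n^\beta/\epsilon)\ge cn$ for all $n\ge2$. Since $N_\theta\ge1$, the theorem follows with $p=1/\beta$, which exceeds $p_\theta$ by (12). ∎

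The same instances give a bound for explicit methods.

**Corollary 5.4.** *For every $\theta\in(\pi/2,\pi)$, there are $c>0$ and $0<\beta<2-2\theta/\pi$ with the following property. For every deterministic method using $n\ge2$ forward evaluations, there is a $1$-Lipschitz map $G\in\mathcal B_\theta$ on $\mathcal H$, with a unique zero $x^\star\ne x^0$, for which the output satisfies*
$$\|G(\bar x)\|\ge c\,n^{-\beta}\|x^0-x^\star\|.$$

*Proof.* Take $G=\sin\theta\,(\mathrm{id}-J_{\epsilon T})$ with $T$ as above. Evaluating $G$ amounts to one resolvent query, and $G$ has the same zero as $T$. Its input and output increments are $x+\epsilon u$ and $\epsilon\sin\theta\,u$, where $(x,u)$ is an increment of $T$. Their angle is at most $\angle(x,u)\le\theta$, and (1) gives the Lipschitz bound.

Moreover, $\|u\|\ge\alpha\sin\theta\,\|x\|$, so $\|x+\epsilon u\|\le(1+\kappa/\sin\theta)\|\epsilon u\|$. The claim follows from (18) and $\kappa\le n^\beta/\epsilon$. ∎

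**Example 5.5.** The leaky transistor of [1] lies in $\mathcal B_{3\pi/4}+r^{-1}\mathrm{id}$, for which $\kappa=r/\bar\gamma$ and $p_\theta=2$. The proximal point result there covers $\kappa<1+\sqrt2$. Any deterministic extension to small stepsizes that relies only on membership in this class, in arbitrary dimension, needs at least $c(r/\bar\gamma)^p$ evaluations to halve the error, for a fixed $p>2$. Affine members need only $O((r/\bar\gamma)^2\log(r/\bar\gamma))$. The bound does not restrict methods that exploit the transistor's two-port structure.

## 6. Conclusion

Affine operators already fill the SRG of $\mathcal B_\theta$. Even so, at every angle $\theta\in(\pi/2,\pi)$, the nonlinear members of the class are harder by a power of $\kappa$ for deterministic methods in infinite dimension. The conformal geometry of the sector therefore underestimates the nonlinear complexity exponent.

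The compactness argument in Proposition 4.1 gives no numerical value for $p-p_\theta$. We leave open the exact exponent, and whether the separation persists for randomized methods.
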